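\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Exact $k$-Means Without Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The $k$-means objective can be minimized exactly on Gaussian mixtures whose
components overlap. For $n$ points in dimension $d\le n$, earlier efficient
guarantees of exactness require the optimum to be the planted partition, and
hence squared separation $(8-o(1))\log n$. For a fixed number of components we
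show that $4\log d+O(\log\log n)$ suffices. With high probability, Hartigan's
method from a spectral start reaches the global optimum, and a polynomial-time
test proves its optimality. At smaller separations $\Delta$, exact optimization
takes time exponential only in $s=de^{-\Delta^2/4}$, up to logarithmic factors.
The constant four marks a transition in the optimum itself. Just below it,
reflecting one point of a symmetric two-component sample changes about $s$
optimal labels, and polynomial threshold rules need degree about $\sqrt s$ to
output the optimum.
\end{abstract}

\section{Introduction}
A clustering algorithm can be asked to estimate hidden labels or to minimize the
objective it was given. For $k$-means the second task is NP-hard even with two
clusters \citep{aloise}. A common expectation is that this hardness disappears
on data that really contain clusters. Ben-David \citep{bendavid} observed that
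the theorems supporting this expectation need separations that realistic data
lack. Here we consider its most basic test case. Can the exact $k$-means optimum
be computed on a high-dimensional mixture of overlapping Gaussians?

Take two unit Gaussians in dimension $d=n^{1/10}$, at squared distance
$0.41\log n$. More than $n^{0.94}$ of the $n$ sample points are closer to the
wrong mean. The optimum therefore differs from the planted partition, and its
decisions on the most ambiguous points depend on the whole sample. Enumeration of
Voronoi partitions takes time $n^{O(kd)}$ \citep{inaba}. Approximation schemes
return nearly optimal costs \citep{kss} but leave those decisions unresolved.

Exact algorithms are known under perturbation resilience \citep{amm} and for
mixtures supported on disjoint balls \citep{awasthi,iguchi}. Neither condition
permits points arbitrarily near a decision boundary. For Gaussian mixtures with
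$d\le n$, the planted labels can be recovered once the squared separation exceeds
$(8+o(1))\log n$, and not below \citep{ndaoud,chenyang}. For equal cluster sizes
the semidefinite relaxation of $k$-means is then tight \citep{chenyang}. Below
that threshold, existing analyses bound estimation error \citep{luzhou,mvw}. We
know of no earlier polynomial-time guarantee of exact optimization there in
growing dimension.

We show that the relevant threshold is $4\log d$. It is half the recovery
threshold when $d=n$, and an arbitrarily small fraction of it when $d$ is a small
power of $n$. The example above is solved exactly, with a proof of optimality.
One quantity, $s=de^{-\Delta^2/4}$, bounds the number of decisions that local
search can get wrong. It also gives the number of decisions that one observation
can overturn.

\section{The sample and the objective}\label{sec:model}
Fix $k\ge2$ and $\pi>0$. Draw independent labels $z_i\in[k]$, each value having
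probability at least $\pi$, and observe
\[
 x_i=\mu_{z_i}+g_i,\qquad g_i\sim N(0,I_d)\ \text{independently},\qquad i\in[n].
\]
Throughout, $d\le n$, $L=\log n$ is the natural logarithm, and all distances
between means are at most $L$. The smallest such distance is $\Delta$; the
thresholds of interest have $\Delta=O(\sqrt L)$. Put
\[
 p=e^{-\Delta^2/8},\qquad s=dp^2,\qquad \tau=\sqrt d/n .
\]
For a labeling $\sigma\in[k]^n$ with cluster centroids $c_a(\sigma)$, minimize
\begin{equation}
 F(\sigma)=\sum_i|x_i-c_{\sigma_i}(\sigma)|^2,\qquad \OPT=\min_\sigma F(\sigma).
\end{equation}
The optimal partition $\sigma^*$ is almost surely unique. Distances between
partitions count differing labels after matching the cluster names. Running times
count exact arithmetic operations.

\paragraph{Single moves.}
Remove point $i$, and let cluster $a$ then have $N$ points and centroid $c$.
Inserting $i$ into that cluster costs
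\[
 f_{ia}(\sigma)=\frac{N}{N+1}|x_i-c|^2 .
\]
Moving $i$ from $a$ to $b$ changes $F$ by $f_{ib}-f_{ia}$. The \emph{margin} of
$i$ is $h_i(\sigma)=\min_{b\ne\sigma_i}(f_{ib}-f_{i\sigma_i})$. A labeling is
\emph{stable} if every margin is at least $-\tau$. We use Hartigan's method
\citep{hartigan} in the following form: while some move lowers $F$ by more than
$\tau$, make such a move.

\paragraph{Starting point.}
The \emph{spectral start} applies a constant-factor approximation for $k$-means
\citep{kanungo} to the best rank-$k$ approximation of the data matrix. With high
probability its cost is $\OPT+O(n)$ (Appendix~\ref{app:upper}).

\section{How much separation makes the optimum computable?}
\begin{theorem}[Exact optimization]\label{thm:main}
Fix $k,\pi$ and $\beta\ge1$. There are constants $C,C_0$ such that, if
$\Delta^2\ge C_0\log L$, the following statements hold with probability $1-o(1)$.
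\begin{enumerate}
\item Every stable partition of cost at most $\OPT+\beta n$ differs from
$\sigma^*$ on at most $L^Cs$ points.
\item If
\begin{equation}\label{eq:threshold}
 \Delta^2\ge4\log d+C_0\log\log n,
\end{equation}
then Hartigan's method from the spectral start reaches $\sigma^*$ in $O(n^2)$
moves. It needs neither the means nor $\Delta$.
\item In general, an algorithm given $s$ finds $\sigma^*$ in time
$n^{O(1)}\exp(L^Cs)$.
\end{enumerate}
\end{theorem}

\paragraph{Why the constant is four.}
The following calculation explains the scales; the proof is in
Appendices~\ref{app:basic} and~\ref{app:upper}. Ignore logarithmic factors. The
mixture has density about $p$ at a decision boundary, so about $npt$ points have
margin below $t$. Moving point $j$ changes the margin of point $i$ by about
$\ip{g_i}{g_j}/n$, which has size $\tau$. Moving a set of $m$ points changes the
margins of most of its members by at most $\tau\sqrt m$, however the set is
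chosen. If two stable partitions differ on that set, these changes must reverse
the members' preferences. Hence
\[
 m\le np\cdot\tau\sqrt m=\sqrt{sm},
\]
which gives $m\le s$. Recovery of the planted labels requires $np<1$. Uniqueness
of the stable partition requires only $dp^2<1$.

The margins in this calculation belong to the optimum, which depends on every
point. We count them by moving one point along a line and comparing the best
costs under its two possible labels. Their difference is monotone along the line,
even if the other labels change. This is the isolation argument of Beier and
V\"ocking \citep{beier}, applied where the Gaussian density is only about $p$.

Optima that differ from a planted solution have been computed in sparse models.
Coja-Oghlan \citep{coja} does so for bisection. For noisy parities, Soltanalian
\citep{soltanalian} compares a single-flip-stable assignment with the optimum
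through their coordinates of small field. We use the same comparison. In those
models the uncertain coordinates split into small connected components. Here
every pair of points interacts, and a uniform spectral bound replaces the
component bound.

\section{Can optimality be checked?}\label{sec:certificate}
Theorem~\ref{thm:main} concerns most samples. A probably certifiably correct
algorithm, in the sense of Bandeira \citep{bandeira}, also proves optimality on
the sample it receives. Iguchi et al.\ \citep{iguchi} give one for $k$-means on
disjoint balls. The following test permits overlap.

Given $\sigma$ with centroids $c_a$, let $\widehat G$ have rows
$x_i-c_{\sigma_i}$. For constants $K_0,\Delta_0$ depending only on $k,\pi$, put
\[
 J=K_0\max_{i\ne j,\ a}\Bigl\{\frac{|\ip{x_i-c_a}{x_j-c_a}|}{n}
      +\frac{|x_i-c_a|^2}{n^2}\Bigr\},\qquad
 \overline m=2\,\#\{i:h_i\le K_0\}.
\]
First check that each cluster has at least $\pi n/4$ points, that the centroids
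are at least $\Delta_0$ apart, that $\widehat G$ has operator norm at most
$10\sqrt n$, and that all margins are positive. If these checks pass, accept when,
for every integer $1\le m\le\min(\overline m,n)$, the $m$ smallest margins have
sum greater than $Jm^2$.

\begin{theorem}[Certificate]\label{thm:certificate}
On every input, a partition accepted by the test is the unique optimum. Under
\eqref{eq:threshold}, the test accepts $\sigma^*$ with probability $1-o(1)$.
\end{theorem}

The spectral check confines all competitors to a neighborhood of $\sigma$, as in
Meil\u{a} \citep{meila}. Inside that neighborhood, a competitor can move at most
$\overline m$ points. Moving $m$ points pays their margins and recovers at most
$Jm^2$ from their interactions (Appendix~\ref{app:certificate}).

\section{What changes below the threshold?}
Consider two equally likely components with means $\pm\Delta u/2$, where $|u|=1$.
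Reflecting one observation in the hyperplane $u^\perp$ preserves the law of the
sample. Its direct effect on another margin has size about $\tau$, enough to
reverse about $np\tau=\sqrt s$ decisions. The optimum responds much more strongly.

\begin{theorem}[Response to one observation]\label{thm:avalanche}
For this mixture there are constants $C,C_0$ with the following property. Suppose
\begin{equation}\label{eq:below}
 3\log d\le\Delta^2\le4\log d-C_0\log\log n .
\end{equation}
With probability $1-o(1)$, reflecting $x_1$ changes at least $s/L^C$ and at most
$L^Cs$ labels of the optimal partition.
\end{theorem}

A \emph{threshold rule of degree $D$} assigns point $j$ the sign of a score $P_j$.
Each score is a sum of arbitrary functions that involve at most $D$ sample points
each. The functions may depend on the true means and on independent randomness.
This class includes signs of degree-$D$ polynomials in the data, with no
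condition on their norms or rounding margins.

\begin{corollary}[Degree lower bound]\label{cor:degree}
Under \eqref{eq:below}, a threshold rule that outputs the optimal partition with
probability at least $2/3$ has degree $D\ge\sqrt s/L^C$.
\end{corollary}

Suppose $d$ is a fixed power of $n$ and $\Delta^2=(4-\epsilon)\log d$ with
$0<\epsilon\le1$. The required degree is then at least $d^{\epsilon/8-o(1)}$. The
corollary uses the recent average-sensitivity bound of \citep{gl}, stated in
Appendix~\ref{app:lower}. Theorems~\ref{thm:main}--\ref{thm:avalanche} do not
use it.

\paragraph{Why the response is large.}
An optimum has at most about $(t/\tau)^2$ margins below $t$. With more, some
subset of those points could profit by moving together. For $t\ll\tau\sqrt s$
this is far below the count $npt$ suggested by the density. Thus most points that
can be relabeled cheaply cannot be relabeled cheaply on their own. Counting near
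ties turns this discrepancy into a lower bound on the size of the joint move.
Both the depletion of small fields \citep{palmer} and large equilibrium avalanches
\citep{ledoussal} are known predictions for mean-field spin glasses. We prove the
statements needed for $k$-means directly.

\section{Discussion}
Overlap alone does not make exact clustering difficult. Above
\eqref{eq:threshold}, polynomially many points can be misclassified while their
interactions remain too weak to support a second stable partition of low cost.
Adding observations creates more ambiguous points but weakens each interaction by
the same factor. This is why the leading threshold depends on $d$ and not on $n$.

The converse has a narrower scope than the algorithm. It covers two symmetric
components, the range \eqref{eq:below}, and threshold rules. It is not a lower
bound for every polynomial-time algorithm or for unrestricted local search. Its
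degree $\sqrt s$ is also smaller than the exponent $s$ in our running time. Growing
$k$, unknown covariances, $d>n$, and separations with $\Delta^2=o(\log\log n)$
remain open.

\section*{AI Disclosure Statement}
This manuscript was written by a language model. Its proofs have not been machine
checked, and it reports no experiments.

\appendix
\section*{Guide to the proofs}
Appendix~\ref{app:basic} locates low-cost partitions and bounds their
interactions. Appendix~\ref{app:upper} counts small margins and proves
Theorem~\ref{thm:main}. Appendix~\ref{app:certificate} verifies the certificate.
Appendix~\ref{app:lower} proves the two results below the threshold.

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le L^Cb$ for large $n$. Such exponents, and the
constants in $O(\cdot)$, depend only on $k,\pi,\beta$. They never depend on $C_0$,
which is chosen last. In particular $p\le L^{-C_0/8}$ can be made smaller than any
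specified negative power of $L$. The matrices $X,M,G$ have rows
$x_i,\mu_{z_i},g_i$. Euclidean and Frobenius norms are $|\cdot|$, and the operator
norm is $\|\cdot\|$. Put $\Delta_{ab}=|\mu_a-\mu_b|$ and
$u_{ab}=(\mu_b-\mu_a)/\Delta_{ab}$. A partial labeling omits some points. Its
insertion costs are defined for all points; its cost and stability refer to the
labeled points.

\section{Coarse location and interactions}\label{app:basic}
Let $\Omega$ be the following event. Each planted cluster has at least $\pi n/2$
points, $\|G\|\le3\sqrt n$, all $|\ip{g_i}{u_{ab}}|$ are at most $L/2$, and every
nonempty set $U$ of rows satisfies
\begin{equation}\label{eq:rip}
 \|G_UG_U^\top-dI\|=O\bigl(\sqrt{d|U|L}+|U|L\bigr).
\end{equation}
The singular values of an $m\times d$ Gaussian matrix lie in
$[\sqrt d-\sqrt m-t,\sqrt d+\sqrt m+t]$ except with probability $2e^{-t^2/2}$
\citep{ds}. A union bound over $U$, together with scalar tail bounds, gives
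$\Pr(\Omega^c)\le n^{-10}$.

Define $\ell(\sigma)=\sum_i|\mu_{\sigma_i}-\mu_{z_i}|^2$. The next lemma is
deterministic and needs no upper bound on the distances between means.

\begin{lemma}\label{lem:coarse}
Suppose $X=M+G$, each planted label occurs at least $\pi n/4$ times, and
$\|G\|\le10\sqrt n$. There are constants $A,\Delta_0$ such that the following hold
when $\Delta\ge\Delta_0$.
\begin{enumerate}
\item If $F(\sigma)\le|G|^2+\beta n$, then $\ell(\sigma)\le An$ after renaming
clusters.
\item If $\ell(\sigma)\le3An$, then $\sigma$ agrees with $z$ on at least nine
tenths of each planted cluster, and $|c_a(\sigma)-\mu_a|=O(1)$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection that averages within the clusters of $\sigma$. Then
\begin{equation}\label{eq:expand}
 F(\sigma)=|G|^2-|\Pi G|^2+|(I-\Pi)M|^2+2\ip{(I-\Pi)M}{G}.
\end{equation}
Both $\Pi$ and $M$ have rank at most $k$. Thus $|\Pi G|\le\sqrt k\|G\|$, and the
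inner product is at most $\sqrt k\|G\|\,|(I-\Pi)M|$ in magnitude. The hypothesis
of part 1 gives $|(I-\Pi)M|^2=O(n)$, so
\[
 \sum_i|c_{\sigma_i}-\mu_{z_i}|^2=|\Pi X-M|^2=O(n).
\]
Averaging over planted cluster $a$ yields a centroid within $O(1)$ of $\mu_a$.
For large $\Delta_0$ these $k$ centroids are distinct; name them $c_a$. The
triangle inequality now gives $\ell(\sigma)=O(n)$, which defines $A$.

In part 2 at most $3An/\Delta^2$ labels are wrong. If cluster $a$ has $n_a$ points,
then $|c_a-\mu_a|\le(\sqrt{\ell(\sigma)}+\|G\|)/\sqrt{n_a}=O(1)$.
\end{proof}

Call a labeling \emph{admissible} if $\ell(\sigma)\le2An$. This class does not
depend on the noise. By part 2, a partition has at most one naming with
$\ell\le3An$, and we always use it. Since $\OPT\le F(z)\le|G|^2$, a partition of
cost at most $\OPT+\beta n$ is admissible and remains so after one move. On
$\Omega$ the lemma also applies to subsamples omitting at most $s$ points.

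For two possibly partial labelings put
\[
 \delta_i(\sigma,\sigma')=2\max_a|f_{ia}(\sigma)-f_{ia}(\sigma')| .
\]
This bounds the change in every difference $f_{ib}-f_{ia}$.

\begin{lemma}[Few margins change much]\label{lem:interaction}
There is a constant $C_1$ such that the following holds on $\Omega$. Let
$\sigma,\sigma'$ have all cluster sizes at least $\pi n/5$ and differ on at most
$m\ge1$ points, counting omissions. Put $T(m)=L^{C_1}(\sqrt{dm}+m)/n$. For every
$t\ge T(m)$,
\begin{equation}\label{eq:count}
 \#\{i:\delta_i(\sigma,\sigma')\ge t\}\le\frac{L^{2C_1}dm^2}{4n^2t^2}\le\frac m4 .
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $\mu_1=0$, and put $\Gamma=XX^\top-dI$. For nonempty index sets
$U,V$,
\begin{equation}\label{eq:block}
 \|\Gamma_{U,V}\|\lesssim\sqrt{d(|U|+|V|)}+\sqrt{|U||V|}.
\end{equation}
Indeed, the terms involving means have entries $O(L^2)$. For the noise term, use
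\eqref{eq:rip} on $U\cup V$ if $|U|+|V|\le d$. Otherwise bound it by
$\|G_U\|\|G_V\|+d$ and use $\|G_U\|\lesssim\sqrt d+\sqrt{|U|}$.

Let $B,B'$ be the two versions of cluster $a$, and put $B_i=B\setminus\{i\}$ and
$\Psi(B)=\one_B^\top\Gamma\one_B/|B|$. Expanding the insertion cost gives
\[
 f_{ia}(\sigma)=|x_i|^2-\frac{\xi_i(B)}{|B_i|+1},\qquad
 \xi_i(B)=\Gamma_{ii}+2(\Gamma\one_{B_i})_i-\Psi(B_i).
\]
Fix a set $U$ of $q\ge1$ points. By \eqref{eq:block} we have
$|\Gamma_{ii}|\lesssim\sqrt d$, $|\Psi|\le\|\Gamma\|\lesssim n$, and
\[
 |\xi(B)_U|\lesssim n(\sqrt d+\sqrt q).
\]
The vector $v=\one_B-\one_{B'}$ has at most $m$ nonzero entries. Two further
applications of \eqref{eq:block} give
\[
 |(\Gamma v)_U|\lesssim\sqrt{dm(q+m)}+m\sqrt q,\qquad
 |\Psi(B_i)-\Psi(B_i')|\lesssim\sqrt{dm}+m .
\]
For the second bound, the numerators differ by
$(\one_{B_i}-\one_{B_i'})^\top\Gamma(\one_{B_i}+\one_{B_i'})$, of magnitude
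$\lesssim n(\sqrt{dm}+m)$, and the reciprocal sizes differ by $O(m/n^2)$. Deleting
the diagonal terms from $(\Gamma v)_U$ changes its norm by $\lesssim\sqrt{dq}$.
Combining these bounds and summing over $a$ yields, for a constant $C$,
\[
 \sum_{i\in U}\delta_i^2\le L^C\,\frac{dmq+dm^2+m^2q}{n^2}.
\]
Take $U=\{i:\delta_i\ge t\}$ and choose $C_1$ with $L^{2C_1}\ge8L^C$. The two terms
containing $q$ total at most $qt^2/8$. Rearranging proves \eqref{eq:count}.
\end{proof}

\section{The margins of the optimum}\label{app:upper}
\paragraph{Planted margins.}
Fix $i$ and let $a=z_i$. Let $N_b$ and $\bar g_b$ be the size and mean noise of
planted cluster $b$ without point $i$. Enlarge the exceptional event $\Omega^c$ by
probability $O(n^{-10})$ so that, for all $i,b$, we have
$|\bar g_b|^2=d/N_b+o(1)$ and the inner products of $\bar g_b$ with differences of
means are $o(1)$. Since $|x_i-\mu_b-\bar g_b|^2=d+o(n)$, the factor $N_b/(N_b+1)$
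cancels the term $d/N_b$ up to $o(1)$. Hence, for $b\ne a$,
\begin{equation}\label{eq:planted}
 f_{ib}(z)-f_{ia}(z)=\Delta_{ab}^2-2\ip{g_i}{v_{ib}}+o(1),\qquad
 v_{ib}=\mu_b-\mu_a+\bar g_b-\bar g_a ,
\end{equation}
where $|v_{ib}|^2\le\Delta_{ab}^2+C'$ for a constant $C'$. Let $\mathcal H_i(K)$
be the event that, for some $b\ne a$, this norm bound holds and
$2\ip{g_i}{v_{ib}}\ge\Delta_{ab}^2-K$. The vector $v_{ib}$ is independent of $g_i$.
For each constant $K$, the Gaussian tail bound therefore gives
\begin{equation}\label{eq:tail}
 \Pr\mathcal H_i(K)=O_K(p).
\end{equation}
On $\Omega$, the inequality $h_i(z)\le K-1$ implies $\mathcal H_i(K)$. By Markov's
inequality, for each fixed $K$, with probability $1-o(1)$,
\begin{equation}\label{eq:plantedcount}
 \#\{i:h_i(z)\le K\}\lesssim np .
\end{equation}

\begin{lemma}\label{lem:errors}
With probability $1-o(1)$, every admissible stable labeling that omits at most $s$
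points has $\lesssim np$ wrong or omitted labels.
\end{lemma}
\begin{proof}
The first step is the contraction argument of Lu and Zhou \citep{luzhou}. Let $m$
count the wrong or omitted labels, and put $e_a=c_a(\sigma)-c_a(z)$. The vector
$n_ae_a$ is a signed sum of $x_j-c_a(z)$ over at most $m$ points. Thus
\begin{equation}\label{eq:centers}
 |e_a|\le\frac{\|G\|\sqrt m+\sqrt{m\,\ell(\sigma)}+O(m)}{n_a}=O(\sqrt{m/n}).
\end{equation}
If $z_i=a\ne b=\sigma_i$, stability gives
$|x_i-c_b|^2\le f_{ib}\le f_{ia}+\tau\le|x_i-c_a|^2+1$. The centroids are within
$O(1)$ of the means, and $\ip{g_i}{c_b(z)-c_a(z)}=\ip{g_i}{v_{ib}}+O(1)$.
Expanding the squares shows that
\[
 2\ip{g_i}{v_{ib}}\ge\Delta_{ab}^2/2\qquad\text{or}\qquad
 \max_{a'}|\ip{g_i}{e_{a'}}|\ge\Delta^2/20 .
\]
On $\Omega$ the first alternative has probability $O(p^{1/4})$. With high
probability it therefore holds for $\lesssim np^{1/4}$ points. The second holds for
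at most $400\|G\|^2\sum_a|e_a|^2/\Delta^4\le m/2$ points. Since $s\le np$, we obtain
$m\lesssim np^{1/4}$.

It follows that $T(m)\le1$. By Lemma~\ref{lem:interaction}, all but $m/4$ points
have $\delta_i(\sigma,z)<1$. A wrongly labeled point with this property has
$h_i(z)\le2$. Thus $m\le s+m/4+\#\{i:h_i(z)\le2\}$, and \eqref{eq:plantedcount}
finishes the proof.
\end{proof}

Call $i$ \emph{exceptional} if $\delta_i(\sigma^*,z)\ge1$. Lemmas~\ref{lem:errors}
and~\ref{lem:interaction} show that, with probability $1-o(1)$,
\begin{equation}\label{eq:exceptional}
 \#\{\text{exceptional points}\}\lesssim d(np)^2/n^2=s .
\end{equation}
Every other point satisfies $h_i(z)\le h_i(\sigma^*)+1$, whether or not
$\sigma^*_i=z_i$. Define
\[
 \mathrm{gap}_i=\min\{F(\rho)-\OPT:\rho\text{ admissible},\ \rho_i\ne\sigma_i^*\},
 \qquad
 N(t)=\#\{i:\mathrm{gap}_i\le t,\ h_i(z)\le3\}.
\]
A single move is one of the competitors, so $\mathrm{gap}_i\le h_i(\sigma^*)$.

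\begin{lemma}[Few small gaps]\label{lem:gaps}
With probability $1-o(1)$, $N(t)\lesssim npt$ for all $n^{-2}\le t\le1$.
Consequently, in this range,
\begin{equation}\label{eq:soft}
 \#\{i:h_i(\sigma^*)\le t\}\lesssim npt+s .
\end{equation}
The term $s$ can be dropped if there are no exceptional points.
\end{lemma}
\begin{proof}
Fix $i$ and two labels $a\ne b$. Condition on everything except
$y=\ip{g_i}{u_{ab}}$. We may assume that $\Omega$ holds for some $y$. Then
Lemma~\ref{lem:coarse} applies for all $|y|\le L$. For an admissible $\rho$,
\begin{equation}\label{eq:derivative}
 \partial_yF(\rho)=2\ip{x_i-c_{\rho_i}(\rho)}{u_{ab}}
 =2\ip{x_i-\mu_{\rho_i}}{u_{ab}}+O(1).
\end{equation}
If $\rho_i=a$ and $\rho'_i=b$, the derivative of $F(\rho)-F(\rho')$ therefore lies
in $[\Delta_{ab},3\Delta_{ab}]$. Let $\phi(y)$ be the least admissible cost with
label $a$ at $i$, minus the least admissible cost with label $b$. This function is
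continuous and piecewise quadratic, and its derivative obeys the same bounds. Hence
\begin{equation}\label{eq:interval}
 \{y\in[-L,L]:|\phi(y)|\le t\}\ \text{ is an interval of length at most }2t/\Delta .
\end{equation}
Suppose a point of this interval satisfies $\mathcal H_i(4)$. Since $|v_{ib'}|\le2L$
for the label $b'$ witnessing that event, all $y$ within $L^{-2}$ of the point
satisfy $\mathcal H_i(5)$. The Gaussian density varies by a bounded factor on this
neighborhood. The conditional probability of $|y|\le L$, $|\phi(y)|\le t$ and
$\mathcal H_i(4)$ is thus $O(tL^2)$ times that of $\mathcal H_i(5)$.

A point counted by $N(t)$ satisfies these conditions for some pair $a,b$. By
\eqref{eq:tail}, $\E[N(t)\one_\Omega]=O(L^2npt)$. Apply Markov's inequality with a
factor $L^2$ at each of the $O(L)$ dyadic values of $t$. Finally, every
nonexceptional point with $h_i(\sigma^*)\le t$ is counted by $N(t)$.
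\end{proof}

\begin{proposition}\label{prop:close}
With probability $1-o(1)$, every admissible stable labeling $\sigma$ that omits at
most $s$ points differs from $\sigma^*$ on $\lesssim s$ points.
\end{proposition}
\begin{proof}
Let $m$ count the differences, including omissions. We may assume $m>4s$.
Lemma~\ref{lem:errors} gives $m\lesssim np$, so $2T(m)\le1$. At a labeled point
where the two labelings differ, stability of $\sigma$ implies
\begin{equation}\label{eq:reversal}
 h_i(\sigma^*)\le\delta_i(\sigma,\sigma^*)+\tau .
\end{equation}
By Lemma~\ref{lem:interaction}, at least $m/2$ points have
$h_i(\sigma^*)\le2T(m)$. Equation~\eqref{eq:soft} now gives
\[
 m\lesssim npT(m)+s\lesssim\sqrt{sm}+pm+s .
\]
For large $C_0$ the term $pm$, with its logarithmic factor, is at most $m/2$.
Hence $m\lesssim s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:coarse} and Proposition~\ref{prop:close} prove part 1.

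Let $X_k$ be the best rank-$k$ approximation of $X$. The matrix $X_k-M$ has rank at
most $2k$ and operator norm at most $2\|G\|$, so $|X_k-M|^2=O(n)$. The planted
partition thus has cost $O(n)$ on $X_k$, and so does the spectral start. Its
projection $\Pi$ satisfies $|(I-\Pi)M|^2=O(n)$. By \eqref{eq:expand}, its cost on
$X$ is at most $|G|^2+O(n)$, whereas $\OPT\ge|G|^2-2k\|G\|^2$. Enlarge $\beta$ to
cover this difference.

Each move gains at least $\tau\ge1/n$, so Hartigan's method reaches a stable
partition after $O(n^2)$ moves. Part 1 applies to that partition. Under
\eqref{eq:threshold} we have $s\le L^{-C_0/4}$, so $L^Cs<1$ and the partition is
$\sigma^*$. In general, enumerate all labelings within distance $L^Cs$ and return
the cheapest. There are at most $(nk)^{L^Cs}$ of them.
\end{proof}

\section{Verification of the certificate}\label{app:certificate}
Let $\sigma'$ differ from $\sigma$ on a set $S$. Put $v_{ia}=1$ if $i$ enters cluster
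$a$, $v_{ia}=-1$ if it leaves, and $v_{ia}=0$ otherwise. Write $c_a,n_a$ for the old
centroids and sizes, and $n_a'$ for the new sizes. Recentering each new cluster gives
\begin{equation}\label{eq:move}
 F(\sigma')-F(\sigma)=\sum_{i\in S}\bigl(|x_i-c_{\sigma_i'}|^2-|x_i-c_{\sigma_i}|^2\bigr)
 -\sum_a\frac1{n_a'}\Bigl|\sum_iv_{ia}(x_i-c_a)\Bigr|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Suppose $\sigma$ is accepted and a different partition has
$F(\sigma')\le F(\sigma)=|\widehat G|^2$. Apply Lemma~\ref{lem:coarse} with
$\sigma,c_a,\widehat G$ in place of $z,\mu_a,G$, and with $\beta=1$. This fixes
$\Delta_0$. After renaming, $n_a'\ge\pi n/5$ and
$\sum_{i\in S}|c_{\sigma_i}-c_{\sigma_i'}|^2\le An$. Put $m=|S|\ge1$.

Each summand in the first sum of \eqref{eq:move} is at least $h_i$. Each vector in
the second sum has norm at most $(10+\sqrt A)\sqrt{nm}$. For a sufficiently large
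constant $K_0$ we obtain $\sum_{i\in S}h_i\le K_0m/2$. The margins are positive, so
at least half of those in $S$ are at most $K_0$. Hence $m\le\overline m$.

Now expand the squares in \eqref{eq:move}. Consider the two diagonal terms of a point
moving from $a$ to $b$, and replace $n_a',n_b'$ there by $n_a-1,n_b+1$. Together with
its term in the first sum, they become $f_{ib}-f_{ia}\ge h_i$. Each replacement
changes a reciprocal by $O(m/n^2)$. There are at most $km^2$ off-diagonal terms. For
large $K_0$ it follows that
\[
 F(\sigma')-F(\sigma)\ge\sum_{i\in S}h_i-Jm^2>0,
\]
a contradiction.

For acceptance assume \eqref{eq:threshold} and take $\sigma=\sigma^*$.
Lemma~\ref{lem:coarse} verifies the sizes and the centroid distances.
Lemma~\ref{lem:errors} gives $\ell(\sigma^*)\le n$, so
$\|\widehat G\|\le\|G\|+\sqrt{\ell(\sigma^*)}\le4\sqrt n$. The margins are positive by
uniqueness. There are no exceptional points, by \eqref{eq:exceptional}. Thus
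\eqref{eq:plantedcount} gives $\overline m\lesssim np$. Also
$|x_i-c_a-g_i|=O(L)$, so \eqref{eq:rip} gives $J\lesssim\tau$.

For $m\le\overline m$ put $t=\max(2mJ,\tau)$. Then $t\lesssim np\tau=\sqrt s$, so
$t\le1$. By Lemma~\ref{lem:gaps}, the number of margins at most $t$ is
$\lesssim npt\lesssim m\sqrt s$. This is less than $m/2$. More than half of any $m$
margins therefore exceed $2mJ$, and their sum exceeds $Jm^2$.
\end{proof}

\section{The optimum below the threshold}\label{app:lower}
Assume \eqref{eq:below}. Then $L^{C_0/4}\le s\le d^{1/4}$, $d\ge L^{C_0}$ and
$\Delta\le2\sqrt L$. All previous lemmas apply. Any specified positive power of $d$
dominates our logarithmic factors, and
\begin{equation}\label{eq:ps}
 ps=s^{3/2}/\sqrt d\le d^{-1/8}.
\end{equation}
Use labels $\pm1$, and write $y_i=\ip{x_i}{u}$. Let $\mathcal A_i$ be the set of
labelings for which the sum defining $\ell$, without its $i$th term, is at most
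$2An$. It contains the admissible labelings and does not depend on $z_i$. Put
$\gamma=L^3/n$.

\subsection{The optimum is isolated}
\begin{lemma}\label{lem:growth}
For fixed $i$, with probability $1-o(1)$,
\begin{equation}\label{eq:growth}
 F(\rho)\ge F(\sigma^*)+\gamma\dist(\rho,\sigma^*)\qquad\text{for all }\rho\in\mathcal A_i .
\end{equation}
\end{lemma}
\begin{proof}
We first show that no point is exceptional. Let $\sigma^{-j}$ be the optimum of the
sample without $j$. By Proposition~\ref{prop:close}, every $\sigma^{-j}$ is within
$\lesssim s$ of $\sigma^*$. At $t=1/2$ the first bound in \eqref{eq:count} is
$\lesssim ds^2/n^2\le d^{-1/2}$, hence less than one. Thus
$\delta_j(\sigma^*,\sigma^{-j})<1/2$.

Let $c,c'$ be corresponding centroids of $\sigma^{-j}$ and $z$, both without $j$.
They are independent of $g_j$. With high probability,
$|\ip{g_j}{c-c'}|\le L|c-c'|$ for all $j$ and both clusters.
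Equation~\eqref{eq:centers} and Lemma~\ref{lem:errors} give $|c-c'|\lesssim\sqrt p$.
Consequently $\bigl||x_j-c|^2-|x_j-c'|^2\bigr|\lesssim\sqrt p$. The factors
$N/(N+1)$ differ by $\lesssim p/n$, which contributes $\lesssim p$. Thus
$\delta_j(\sigma^{-j},z)=o(1)$, and $j$ is not exceptional.

Suppose \eqref{eq:growth} fails, and let $\rho\ne\sigma^*$ minimize
$F(\rho)-\gamma\dist(\rho,\sigma^*)$ over $\mathcal A_i$. Its cost is at most
$\OPT+L^3$. Lemma~\ref{lem:coarse} gives $\ell(\rho)\le An$, so single moves remain in
$\mathcal A_i$. None of them gains more than $\gamma\le\tau$, and $\rho$ is stable.
Proposition~\ref{prop:close} gives $\dist(\rho,\sigma^*)\lesssim s$. Hence
$F(\rho)-\OPT\le t_0$ for some $n^{-1}\le t_0\lesssim s/n$.

By \eqref{eq:reversal} and Lemma~\ref{lem:interaction}, some point where
$\rho\ne\sigma^*$ has margin at most one at $\sigma^*$. It is not exceptional, so it
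is counted by $N(t_0)$. But Lemma~\ref{lem:gaps} and \eqref{eq:ps} give
$N(t_0)\lesssim d^{-1/8}$, and so $N(t_0)=0$.
\end{proof}

\subsection{Optimality depletes the small margins}
\begin{lemma}\label{lem:pseudogap}
For $\tau\le t\le\tau\sqrt s$, we have $\E\,\#\{i:h_i(\sigma^*)\le t\}\lesssim(t/\tau)^2$.
\end{lemma}
\begin{proof}
Put $m=2\lceil L^{C_*}(t/\tau)^2\rceil$ for a large constant $C_*$. Then
$m\le d^{0.3}$. We show that, except with probability $O(n^{-10})$, neither cluster
contains a set $U$ of $m$ points with margins at most $t$.

Suppose $U$ is such a set. Let $Q$ be the symmetric matrix on $U$ with zero diagonal
and
\[
 Q_{ij}=\sum_{a=\pm1}\frac n{n_a}\ip{x_i-c_a}{x_j-c_a}.
\]
By \eqref{eq:move}, moving $V\subseteq U$ to the other cluster changes the cost by
\[
 \sum_{i\in V}h_i-\one_V^\top Q\one_V/n+O(m^3d/n^2).
\]
Optimality and $m^{3/2}\sqrt d/n\le d^{-0.05}$ give
\begin{equation}\label{eq:noprofit}
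 v^\top Qv\le nmt+O(d^{-0.05}m^{3/2}\sqrt d)\qquad\text{for all }v\in[0,1]^U .
\end{equation}
The extension from indicator vectors is valid because the form is multilinear.

We need three estimates for $Q$:
\begin{equation}\label{eq:Q}
 \max|Q_{ij}|\lesssim\sqrt d,\qquad \|Q\|\lesssim\sqrt{md},\qquad |Q|^2\ge m^2d/4 .
\end{equation}
Each $x_i-c_a$ is $g_i$ plus a vector of norm at most $L$, and $\|G_U\|\le2\sqrt d$.
Off the diagonal, $Q$ is therefore $\lambda G_UG_U^\top$, with $4\le\lambda=O(1)$,
plus a matrix with Frobenius norm $O(L\sqrt{md})$ and entries $O(L\sqrt d)$. The first
two estimates follow from \eqref{eq:rip}.

For the third, split a fixed $U$ into equal halves $U_1,U_2$. Condition on $G_{U_2}$
with $G_{U_2}G_{U_2}^\top\succeq(d/2)I$, as holds on $\Omega$. Then
$|G_{U_1}G_{U_2}^\top|^2$ stochastically dominates $(d/2)\chi^2_{m^2/4}$. It is at
least $m^2d/16$ except with probability $e^{-m^2/64}$. A union bound over at most
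$n^m$ sets proves \eqref{eq:Q}, since $L\sqrt{md}=o(m\sqrt d)$.

We now construct a profitable $v$ by sparse random selection, as in one-sided
discrepancy bounds \citep{bs}. Include each point of $U$ in $V$ independently with
probability $\alpha\in[1/m,1/2]$. Put
\[
 Z=Q(\one_V-\alpha\one),\qquad P=\{i:Z_i>0\},\qquad v=(\one_V+\alpha\one_P)/2 .
\]
By \eqref{eq:Q}, $\sum_i\E Z_i^2\ge\alpha m^2d/8$ and
$\sum_i\E Z_i^4\lesssim m(\alpha md)^2$. H\"older's inequality gives a constant $C$,
independent of $\alpha$ and $C_*$, such that
\[
 \sum_i\E|Z_i|\ge\frac{(\sum_i\E Z_i^2)^{3/2}}{(\sum_i\E Z_i^4)^{1/2}}
 \ge L^{-C}\sqrt\alpha\,m^{3/2}\sqrt d,
 \qquad m\|Q\|\le L^Cm^{3/2}\sqrt d .
\]
Since $\E Z_i=0$ and $Q$ has zero diagonal,
\[
 4\E\,v^\top Qv=\alpha\sum_i\E|Z_i|
 +\alpha^2\E\bigl[\one^\top Q\one+2\one_P^\top Q\one+\one_P^\top Q\one_P\bigr]
 \ge\alpha\sum_i\E|Z_i|-4\alpha^2m\|Q\| .
\]
Take $\sqrt\alpha=L^{-2C}/8$, which is allowed for large $C_*$. Some $v$ then has
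$m^{3/2}\sqrt d\lesssim v^\top Qv$. With \eqref{eq:noprofit}, this gives
$m\lesssim(t/\tau)^2$ with an exponent independent of $C_*$. For large $C_*$ this is
a contradiction.
\end{proof}

\subsection{Counting near ties}
\begin{proof}[Proof of Theorem~\ref{thm:avalanche}]
Reflect $x_i$ and reverse $z_i$. The resulting sample has the original law. Both
optima are within $\lesssim s$ of $\sigma^{-i}$ by Proposition~\ref{prop:close}. This
proves the upper bound.

For the lower bound put $R=\lfloor s/L^{C_2}\rfloor$, with $C_2$ large. Say that a
sample has a \emph{small tie} if there is an admissible $\sigma'\ne\sigma^*$ such that
$F(\sigma')\le\OPT+1/n$, $\dist(\sigma',\sigma^*)\le R$, and
\begin{equation}\label{eq:tie}
 F(\rho)\ge\OPT+\tfrac\gamma2\min\{\dist(\rho,\sigma^*),\dist(\rho,\sigma')\}
 \quad\text{for all admissible }\rho .
\end{equation}
Since $\gamma/2>1/n$, there is at most one such $\sigma'$. Let $S$ be the set where
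$\sigma'\ne\sigma^*$, with $S=\varnothing$ if there is no small tie. We bound $\E|S|$
in two ways.

\paragraph{A small response produces a small tie.}
Condition on everything except $(y_i,z_i)$, and let $F_y$ be the objective when
$y_i=y$. Let $\mathcal E_i$ be the following event, which depends only on the
conditioned variables. There is $y^0\in(0,\Delta-1]$ such that the samples with
$(y_i,z_i)=\pm(y^0,1)$ both satisfy $\Omega$ and \eqref{eq:growth}, and their optima
$\sigma^\pm$ have $\sigma_i^\pm=\pm1$ and $\dist(\sigma^+,\sigma^-)\le R$.

With high probability $0<z_iy_i\le\Delta-1$. Lemma~\ref{lem:errors} and
exchangeability give $\sigma_i^*=z_i$ with high probability. Together with
Lemma~\ref{lem:growth}, these facts yield
\begin{equation}\label{eq:reduce}
 \Pr\{\text{reflecting }x_i\text{ changes at most }R\text{ labels}\}
 \le\Pr\mathcal E_i+o(1).
\end{equation}

Work on $\mathcal E_i$ and let $|y|\le\Delta$. All coordinates $y_j$ are then bounded
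by $L$. If $\rho,\rho'\in\mathcal A_i$ agree at $i$, the first equality in
\eqref{eq:derivative} gives
\begin{equation}\label{eq:samelabel}
 \bigl|\partial_y(F_y(\rho)-F_y(\rho'))\bigr|=O\bigl(L\dist(\rho,\rho')/n\bigr).
\end{equation}
Since $\Delta L/n=o(\gamma)$, every $\rho\in\mathcal A_i$ with $\rho_i=\pm1$ still
satisfies
\[
 F_y(\rho)\ge F_y(\sigma^\pm)+\tfrac\gamma2\dist(\rho,\sigma^\pm).
\]
The function $F_y(\sigma^-)-F_y(\sigma^+)$ has a zero $\theta\in[-y^0,y^0]$, and its
derivative is at most $3\Delta$ in magnitude. If $|y_i-\theta|\le1/(3n\Delta)$, the
sample therefore has a small tie with $i\in S$. This holds for either value of $z_i$,
because Lemma~\ref{lem:coarse} makes every partition within $1/n$ of the optimum
admissible. The mixture density of $y_i$ is at least $p/6$ on $[-\Delta,\Delta]$.
Summing over $i$ gives
\begin{equation}\label{eq:tielower}
 \E|S|\ge\frac{p}{9\Delta}\Pr\mathcal E_1 .
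\end{equation}

\paragraph{A small tie produces small margins.}
Put $t=2T(R)$, so that $t\lesssim\tau\sqrt R$. For large $C_2$ we have
$\tau\le2t\le\tau\sqrt s$. Also $t(R+1)\lesssim d^{-1/8}$, so $t(R+1)\le1$. Let
$\mathcal B_j$ be the event that $\Omega$ holds, $j\in S$ and $h_j(\sigma^*)\le t$. The
labeling $\sigma'$ is stable. By \eqref{eq:reversal} and
Lemma~\ref{lem:interaction}, on $\Omega$ at least half of $S$ has margin at most $t$.
Thus
\[
 \E|S|\le2\sum_j\Pr\mathcal B_j+O(n^{-9}).
\]

On $\mathcal B_j$, replace $y_j$ by $y_j+\sigma_j^*\eta$, where $0\le\eta\le t/L$. We
claim that $\sigma^*$ remains optimal. By Lemma~\ref{lem:coarse} it suffices to compare
it with each admissible $\rho\ne\sigma^*$. If $\rho_j\ne\sigma^*_j$, the difference
$F(\rho)-F(\sigma^*)$ increases, by \eqref{eq:derivative}. Otherwise $\rho\ne\sigma'$,
and \eqref{eq:tie} gives
\[
 F(\rho)-F(\sigma^*)\ge\frac{\gamma\dist(\rho,\sigma^*)}{2(R+1)} .
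\]
By \eqref{eq:samelabel}, the shift changes this difference by
$O(t\dist(\rho,\sigma^*)/n)$, which is smaller. This proves the claim. The margin of
$j$ grows by at most $3\Delta\eta\le t$.

Now condition on everything except $y_j$. By \eqref{eq:interval}, the values
satisfying $\mathcal B_j$ lie in an interval of length $2/(n\Delta)$. If there is such
a value, the claim gives an adjacent interval of length $t/L$ on which
$h_j(\sigma^*)\le2t$. The Gaussian density varies by a bounded factor over the two
intervals, since their union has length $O(1/L)$ and lies within $L$ of the mean.
Hence
\[
 \Pr\mathcal B_j=O\Bigl(\frac{L}{n\Delta t}\Bigr)\Pr\{h_j(\sigma^*)\le2t\}.
\]
Sum over $j$, apply Lemma~\ref{lem:pseudogap}, and compare with \eqref{eq:tielower}.
Since $np\tau=\sqrt s$ and $p\ge n^{-1/2}$,
\[
 \Pr\mathcal E_1\lesssim\frac{(t/\tau)^2}{npt}+n^{-8}
 =\frac{t/\tau}{\sqrt s}+n^{-8}\lesssim\sqrt{R/s}.
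\]
This is $o(1)$ for large $C_2$. Equation~\eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Threshold rules}
We use the following result of \citep{gl}. If $P$ has degree at most $D$ on
$\{-1,1\}^w$, where $1\le D\le w$, then $\operatorname{sgn}P$ has average sensitivity
at most $8D\sqrt w$, with $\operatorname{sgn}0=1$. Equivalently, flipping a uniform
coordinate of a uniform input changes the sign with probability at most $8D/\sqrt w$.

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Keep $R$ from the preceding proof, put $w=\lfloor s\rfloor$, and assume $D\le w$. For
$b\in\{-1,1\}^w$, obtain $X^b$ by reflecting the points $i\le w$ with $b_i=-1$. Draw
$b$ uniformly, and obtain $b'$ by flipping a uniform coordinate. Both $X^b$ and
$X^{b'}$ have the mixture law, and they differ by one reflection. Write
$\sigma^b,\sigma^{b'}$ for their optima and $\sigma^0$ for the optimum of the last
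$n-w$ points.

With high probability, both optima are within some fixed $m\lesssim s$ of $\sigma^0$,
by Proposition~\ref{prop:close}. Take $t=L^{C_3}T(m)$, with $C_3$ large enough that
the first bound in \eqref{eq:count} is at most $R/4$. Then $t\lesssim\tau\sqrt s$ and
$2t\le1$. Define
\[
 W=\{j>w:h_j(\sigma^0)\le t\}\cup\{w+1,\ldots,2w\}.
\]
This set does not depend on $b$ or $b'$.

A point $j>w$ with $h_j(\sigma^0)\le t$ has either $\delta_j(\sigma^0,\sigma^b)\ge t$
or $h_j(\sigma^b)\le2t$. Equation~\eqref{eq:soft} therefore gives $|W|\lesssim s$ with
high probability. A point $j>w$ outside $W$ keeps its label from $\sigma^0$ unless
$\delta_j\ge t$. Each optimum thus relabels at most $R/4$ such points. Finally,
Lemma~\ref{lem:errors}, exchangeability and \eqref{eq:ps} show that both optima label
the first $2w$ points correctly with high probability.

By Theorem~\ref{thm:avalanche}, with high probability the two optima disagree on at
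least $R-1-R/2\ge R/3$ points of $W$. They also agree on at least $w\ge R/3$ points of
$W$. Run the rule on both samples with the same private randomness. With probability
at least $1/3$ it succeeds on both. Whichever names it gives the clusters, with
probability at least $1/3-o(1)$ we then have $|W|\lesssim s$ and at least $R/3$
changed outputs in $W$.

Given the original sample and the private randomness, each score is a polynomial of
degree at most $D$ in $b$. The expected number of changed outputs in $W$ is at most
$8D|W|/\sqrt w$. Hence $R\lesssim D\sqrt s$, which proves the corollary.
\end{proof}

\end{document}
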